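# The Learnability Threshold of Softmax Gating: Distribution-Free Algorithms, Lower Bounds, and Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Softmax gates route inputs in mixtures of experts and weight tokens in attention. Known efficient learning algorithms for these models assume a special input distribution and non-degenerate parameters. We remove both assumptions. If the inputs lie in the unit ball and the gating vectors have norm at most $\rho$, a mixture of any number of linear experts can be learned to squared error $\epsilon$ from $O(e^{4\rho}/\epsilon^2)$ noisy examples, in time quadratic in the sample size. The form $e^{\Theta(\rho)}/\epsilon^2$ is optimal. Projected stochastic gradient descent on a randomly initialized mixture nearly attains it. With $d$ experts in dimension $d$ and $\epsilon=1/d$, polynomial-time statistical query learning is possible if and only if $\rho=O(\log d)$, whereas kernel methods fail as soon as $\rho$ is unbounded. We extend the algorithm to multi-head attention, with a sample size independent of the context length, and to Gaussian inputs, with a matching exponent in a statistical query lower bound.

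## 1 Introduction

Large language models use the softmax function to decide where information goes. In attention it assigns weights to tokens [VSP+17]. In a mixture of experts it assigns weights to sub-models, a design that dates from [JJNH91] and is now a standard way to scale networks [SMM+17].

**Table 1.** Learning softmax-gated models with gate norm $\rho$ to squared error $\epsilon$. The first row concerns parameter recovery, and the others concern prediction. The last column refers to $\mathrm{poly}(d)$ time at $\epsilon=1/d$.

| Method | Inputs | Conditions besides norms | Samples | Tractable $\rho$ |
|---|---|---|---|---|
| Tensor method and EM [MVKO19] | Gaussian | independent experts, gates orthogonal to experts | depends on conditioning | not comparable |
| Any kernel method (Theorem 4.6) | arbitrary | none | $(1/\epsilon)^{\Omega(\rho)}$ | at most $O(1)$ |
| Ours (Theorem 4.1) | arbitrary | none | $O(e^{4\rho}/\epsilon^2)$ | $O(\log d)$ |
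| Lower bounds (Theorems 4.3, 4.4) | arbitrary | none | $\Omega(e^{\rho/2}/\epsilon^2)$ | at most $O(\log d)$ for statistical queries |

Finding a provably efficient learner for these models is a long-standing problem. Makkuva, Viswanath, Kannan and Oh [MVKO19] made progress by assuming Gaussian inputs and geometric conditions on the parameters. Guarantees for attention similarly need a special distribution [CL25] or query access [BSHK26]. To our knowledge, the general question has remained open:

> $(*)$ *When can a softmax-gated model be learned in polynomial time from noisy examples, under an arbitrary input distribution and with no separation between experts?*

We study this question for the model
$$
F^*(x)=\sum_{j=1}^k\frac{\exp(\langle w_j,x\rangle+c_j)}{\sum_{i=1}^k\exp(\langle w_i,x\rangle+c_i)}\,\langle v_j,\phi(x)\rangle,\qquad \|w_j\|_2\le\rho. \tag{1}
$$

The usual route to distribution-free learning approximates the target by a polynomial and runs a kernel method [SSS11]. We show that this route costs $(1/\epsilon)^{\Omega(\rho)}$ here. However, the numerator and denominator of (1) are both much simpler than their ratio, and the denominator is positive. We learn the two together. The unknown normalization then only reweights the squared error, by a factor between $e^{-\rho}$ and $e^{\rho}$.

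Our contributions are as follows.

- **Algorithms.** We give a learner with sample size $O(e^{4\rho}/\epsilon^2)$, independent of $k$ and $d$ (Theorem 4.1). Projected stochastic gradient descent (SGD) on the router biases of a random mixture has a similar guarantee (Theorem 4.2).
- **The threshold.** The sample size is optimal up to the constant in the exponent (Theorem 4.3). For statistical query algorithms, the answer to $(*)$ in terms of the gate norm is exactly $\rho=O(\log d)$ (Corollary 4.5).
- **Extensions.** The same algorithm learns multi-head attention (Theorem 6.1) and softmax networks on Gaussian inputs (Theorem 6.2).

## 2 Related Works

### 2.1 Mixtures of Experts

Statistical rates are known for global minimizers of the non-convex empirical loss, e.g., [NHR24]. The algorithm of [MVKO19] recovers the experts by tensor decomposition and then fits the gates. Gradient methods have been analyzed for clustered data [CDW+22] and for structured teachers on Gaussian data [LK25]. See also [CVD26] for recent work on linear experts. Parameter recovery is a stronger goal than ours, and it is impossible in our setting because the parameters need not be identifiable.

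### 2.2 Softmax Networks and Attention

Chen and Li [CL25] learn multi-head attention from uniform Boolean tokens under non-degeneracy conditions. Bhattamishra et al. [BSHK26] recover an attention head from queries, and point to learning from random examples as much harder. Cao et al. [CLSS24] prove that gradient descent fits a training set with a two-layer softmax network in the neural tangent kernel regime. Alman and Song [AS23] establish a threshold on the entry size for *computing* attention quickly. Our threshold concerns *learning*.

### 2.3 Distribution-Free Learning

Kernel methods learn a sigmoid of slope $\rho$ agnostically in time $\exp(O(\rho\log(\rho/\epsilon)))$ [SSS11]. Goel and Klivans [GK19] additionally handle a monotone link applied to one function in a kernel space. A ratio of two unknown functions is outside that framework.

**Roadmap.** Section 3 defines the model and the algorithms. Section 4 states the main results, and Section 5 explains the techniques. Section 6 treats attention and Gaussian inputs. Section 7 concludes.

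## 3 Preliminary

**Notations.** We write $[n]=\{1,\dots,n\}$, and logarithms are natural. For a kernel $K$, the norm of its reproducing kernel Hilbert space is $\|\cdot\|_K$. If $K(x,x')=\langle\Psi(x),\Psi(x')\rangle$, then $\|\langle\theta,\Psi(\cdot)\rangle\|_K\le\|\theta\|$. Arithmetic operations, exponentials and Gaussian draws have unit cost.

### 3.1 Model, Data, and Algorithms

**Model.** Inputs satisfy $x\in\mathbb R^d$ and $\|x\|_2\le1$. The feature vector $\phi(x)\in\mathbb R^p$ is given to the learner, and $\|\phi(x)\|_2\le1$. For $\rho\ge1$, the class $\mathcal F_\rho$ consists of all functions (1) with $\|w_j\|_2\le\rho$ and $\|v_j\|_2\le1$. The width $k$ and the biases $c_j$ are arbitrary.

The choice $\phi(x)=x$ gives linear experts. The choice $\phi\equiv1$ gives two-layer softmax networks, that is, attention heads with unknown keys $w_j$ and values $v_j$. All our lower bounds use $\phi\equiv1$.

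With $\pi_j=e^{c_j}/\sum_ie^{c_i}$, we have $F^*=N^*/D^*$, where
$$
N^*(x)=\sum_j\pi_je^{\langle w_j,x\rangle}\langle v_j,\phi(x)\rangle,\qquad D^*(x)=\sum_j\pi_je^{\langle w_j,x\rangle}\in[e^{-\rho},e^\rho]. \tag{2}
$$

**Data.** Examples $(x,y)$ are i.i.d. The law of $x$ is arbitrary, $\mathbb E[y\mid x]=F^*(x)$, and $\mathrm{Var}[y\mid x]\le4$. This includes the classical model in which the gate samples an expert and standard Gaussian noise is added. An algorithm *learns to error $\epsilon$* if its output satisfies $\mathbb E(\widehat F(x)-F^*(x))^2\le\epsilon$. The expectation is over the training and a fresh input.

**Definition 3.1 (Ratio perceptron).** Fix kernels $K_N,K_D$, and set $N_0=D_0=0$. For $t=0,\dots,T-1$, define
$$
F_t(x)=\begin{cases}1&\text{if }N_t(x)\ge D_t(x),\\-1&\text{else if }N_t(x)\le-D_t(x),\\N_t(x)/D_t(x)&\text{otherwise.}\end{cases}
$$
Draw $(x_t,y_t)$, put $f_t=F_t(x_t)$, and update
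$$
N_{t+1}=N_t+(y_t-f_t)K_N(x_t,\cdot),\qquad D_{t+1}=D_t-(y_t-f_t)f_tK_D(x_t,\cdot).
$$
The output is $\widehat F=\frac1T\sum_{t<T}F_t$.

**Definition 3.2 (Router SGD).** For $r\in[m]$, draw $\tilde w_r\sim\mathcal N(0,\rho I_d)$ and $\tilde v_r\sim\mathcal N(0,I_p)$ independently. Put $h_r(x)=\langle\tilde v_r,\phi(x)\rangle$. For $b\in\mathbb R^m$, define
$$
Z_b(x)=\sum_re^{b_r+\langle\tilde w_r,x\rangle},\qquad \mathcal S_r=\frac{e^{b_r+\langle\tilde w_r,x\rangle}}{Z_b(x)},\qquad F_b(x)=\sum_r\mathcal S_rh_r(x).
$$
Start at $b(0)=0$. On each fresh example compute $g=m(F_b(x)-y)\nabla_bF_b(x)$, and replace $b$ by the projection of $b-\eta g$ onto $[-B,B]^m$. The output is $F_{b(t)}$ for a uniform $t\in\{0,\dots,T-1\}$.

### 3.2 Restricted Learners

A *statistical query (SQ) algorithm* [Kea98] accesses the data only by choosing functions $q(x,y)\in[-1,1]$ and receiving $\mathbb Eq$ up to an adversarial error $\tau$. In statements about SQ algorithms we assume $|y|\le1$.

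A *kernel method* with $T$ examples returns a function from a linear space of dimension at most $T$. The space may depend on the inputs and on internal randomness, but not on the labels. This covers regression with any fixed kernel, including a neural tangent kernel.

## 4 Main Results

We begin with the upper bounds, proved in Appendices A and B. Throughout, $\epsilon\in(0,1)$.

**Theorem 4.1 (Main result).** Let $K_D(x,x')=e^{\rho\langle x,x'\rangle}$ and $K_N(x,x')=K_D(x,x')\langle\phi(x),\phi(x')\rangle$. Under every input distribution, the ratio perceptron learns $\mathcal F_\rho$ to error $\epsilon$ with
$$
T=\lceil32e^{4\rho}/\epsilon^2\rceil
$$
examples, in time $O(T^2(d+p))$.

The next algorithm returns a mixture of experts, although a wider one with larger weights.

**Theorem 4.2 (Gradient descent).** Let
$$
B=320\rho+8\sqrt{\rho\log(1/\epsilon)},\quad m=\lceil e^{10B}/\epsilon\rceil,\quad\eta=\epsilon e^{-14B},\quad T=\lceil e^{18B}/\epsilon^2\rceil.
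$$
Under every input distribution, router SGD learns $\mathcal F_\rho$ to error $\epsilon$ in time $O(mT(d+p))$. There is an SQ version with $mT$ queries of tolerance $\epsilon e^{-10B}$.

For each fixed $\alpha>0$, this gives $m\le e^{O(\rho)}\epsilon^{-1-\alpha}$ and $T\le e^{O(\rho)}\epsilon^{-2-\alpha}$. We have not optimized the constants.

The lower bounds are proved in Appendix C.

**Theorem 4.3 (Sample size).** Let $\epsilon\le1/400$. In some dimension $d=O(\rho^2e^{\rho/2}/\epsilon)$, every algorithm that learns $\mathcal F_\rho$ to error $\epsilon$ needs $\Omega(\rho^2e^{\rho/2}/\epsilon^2)$ examples.

That construction uses exponentially many experts. With few experts, the obstacle is computational.

**Theorem 4.4 (Statistical queries).** Let $\rho=C\log d$ with $900\le C\le d$. Suppose an SQ algorithm learns all members of $\mathcal F_\rho$ of width at most $d$ to error $1/d$, using $Q$ queries of tolerance $\tau$. Then
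$$
Q/\tau^2\ge d^{\Omega(\sqrt C/\log C)}.
$$

**Corollary 4.5 (Threshold).** Consider two-layer softmax networks of width at most $d$ and gate norm at most $\rho(d)$. They can be learned to error $1/d$ under every distribution, by an SQ algorithm with $\mathrm{poly}(d)$ time and inverse tolerance, if and only if $\rho(d)=O(\log d)$.

*Proof.* If $\rho=O(\log d)$, then $B=O(\log d)$ in Theorem 4.2. Otherwise, apply Theorem 4.4 with $C=\min\{\rho/\log d,d\}$ along a subsequence on which $C\to\infty$. ∎

**Theorem 4.6 (Kernel methods).** Let $\epsilon\le e^{-80}\rho^{-4}$. In some dimension $d\le\rho\log(1/\epsilon)$, every kernel method that learns $\mathcal F_\rho$ to error $\epsilon$ needs $(1/\epsilon)^{\Omega(\rho)}$ examples.

At $\rho=\log d$ and $\epsilon=1/d$, kernel methods therefore need $d^{\Omega(\log d)}$ examples, while both of our algorithms run in polynomial time.

## 5 Technical Overview

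The first lemma says that the residual of the ratio perceptron is nearly uncorrelated with every test function $N-F_tD$ of bounded norm.

**Lemma 5.1 (Bounded norms $\Rightarrow$ small correlation).** Suppose that:

- $F^*(x)=\mathbb E[y\mid x]$ is any function with values in $[-1,1]$, and $\mathrm{Var}[y\mid x]\le4$;
- $\mathbb EK_N(x,x)\le\kappa$ and $\mathbb EK_D(x,x)\le\kappa$;
- $\|N\|_{K_N}^2+\|D\|_{K_D}^2\le A$.

Then
$$
\frac1T\sum_{t<T}\mathbb E\big[(F^*-F_t)(N-F_tD)\big]\le4\sqrt{A\kappa/T}.
$$

The proof is in Appendix A.1. For $(N,D)=(N^*,D^*)$, the integrand equals $D^*(F^*-F_t)^2$. Thus we never need to approximate $1/D^*$.

The same cancellation occurs in the gradient of a softmax network.

**Lemma 5.2 (Normalization identity).** For all $b,b^*\in\mathbb R^m$ and every input,
$$
\sum_r(1-e^{b_r^*-b_r})\frac{\partial F_b}{\partial b_r}=\frac{Z_{b^*}}{Z_b}(F_b-F_{b^*}).
$$

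The proof is in Appendix B.2. The identity is exact however far $b$ is from $b^*$. It provides a potential function for SGD, although the loss is not convex. To find a suitable $b^*$, we observe that replacing each teacher gate by a Gaussian cloud multiplies $N^*$ and $D^*$ by the same factor. A random mixture can therefore approximate the teacher through its biases alone.

For Theorem 4.4, we use that a product of softmax networks is again a softmax network. A scaled parity on $J$ bits needs only $J+1$ neurons and norm $O(J^2)$. Multiplying $s$ such networks gives a parity on $sJ$ bits with width $(J+1)^s$.

### 5.1 Technical Novelty and Relation to Earlier Techniques

Definition 3.1 is an instance of defensive forecasting [VTS05], and the proof of Lemma 5.1 is its standard perceptron-style argument. The conclusion is a form of degree-two multicalibration [GKSZ22]. Klivans and Servedio [KS08] clear denominators of rational functions to learn intersections of halfspaces. Hardt, Ma and Recht [HMR18] use an identity like Lemma 5.2 for rational transfer functions. Our potential comes from viewing gradient descent as reparameterized mirror descent [AW20], and the Gaussian identity underlies positive random features [CLD+21].

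What is new is that these tools control the prediction error of softmax-gated models at cost $e^{O(\rho)}$, and that this cost locates the boundary of polynomial-time SQ learning. Our lower bounds combine new constructions with the standard orthogonality arguments of [BFJ+94, KMS20].

## 6 Extension on Attention and Gaussian Inputs

Both results of this section are proved in Appendix D.

### 6.1 Multi-Head Attention

An input $X$ consists of a query token $x_0$ and context tokens $x_1,\dots,x_n$, all in the unit ball of $\mathbb R^d$. The target is
$$
F^*(X)=\frac1H\sum_{h=1}^H\frac{\sum_{i=1}^n\exp(x_0^\top W_hx_i)\langle v_h,x_i\rangle}{\sum_{i=1}^n\exp(x_0^\top W_hx_i)},\qquad\|W_h\|_F\le\rho,\quad\|v_h\|_2\le1.
$$

**Theorem 6.1.** Under every distribution of $X$, this class can be learned to error $\epsilon$ from $T=\lceil32e^{4H\rho}/\epsilon^2\rceil$ examples, in time $O(T^2(n^2d+H))$.

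The tokens may be dependent, and the heads may coincide. The result is incomparable with [CL25], which recovers parameters and is not restricted to small Frobenius norms.

### 6.2 Gaussian Inputs

Now let $x\sim\mathcal N(0,I_d)$, $\phi\equiv1$, and $\|w_j\|_2\le R$ for a fixed $R>0$. These inputs have norm about $\sqrt d$, so Theorem 4.1 does not apply. Write $\ell_\epsilon=\log(1/\epsilon)/\log\log(1/\epsilon)$.

**Theorem 6.2.** For sufficiently small $\epsilon$, with constants depending only on $R$:

1. Networks of any width can be learned to error $\epsilon$ in time $(d+1)^{O(\ell_\epsilon)}\mathrm{poly}(1/\epsilon)$.
2. If $d\ge\log^2(1/\epsilon)$, every SQ learner has $Q/\tau^2\ge d^{\Omega(\ell_\epsilon)}$, even for width at most $1/\epsilon$.

## 7 Conclusion

Softmax-gated models of arbitrary width and dimension have distribution-free sample complexity $e^{\Theta(\rho)}/\epsilon^2$, and a simple algorithm attains this form. At polynomial width and accuracy, the threshold for polynomial-time SQ learning is $\rho=\Theta(\log d)$.

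Two gaps remain. We do not determine the constant in the exponent. Above the threshold, our superpolynomial lower bound for narrow networks does not match the upper bound $e^{O(\rho)}$.

# Appendix

**Roadmap.** Appendix A analyzes the ratio perceptron, and Appendix B analyzes router SGD. Appendix C proves the lower bounds. Appendix D proves the extensions.

## A The Ratio Perceptron

### A.1 Bounding the Correlation

*Proof of Lemma 5.1.* For every input, $F_t\in[-1,1]$ and
$$
(z-F_t)(N_t-F_tD_t)\le0\qquad\text{for all }z\in[-1,1]. \tag{3}
$$
Indeed, in the first two cases of Definition 3.1 the left side is $(z-1)(N_t-D_t)$ and $(z+1)(N_t+D_t)$, respectively. In the third case $|N_t|<D_t$, and the left side vanishes.

View $\Theta_t=(N_t,D_t)$ in the direct sum of the two Hilbert spaces, and put $U_t=\Theta_{t+1}-\Theta_t$. For any $\Theta=(N,D)$, the reproducing property gives
$$
\langle U_t,\Theta\rangle=(y_t-f_t)\big(N(x_t)-f_tD(x_t)\big). \tag{4}
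$$
Conditioning on $x_t$ and the past replaces $y_t$ by $F^*(x_t)$ in (4). Hence (3) gives $\mathbb E\langle U_t,\Theta_t\rangle\le0$.

The conditional second moment of $y_t-f_t$ is at most $4+2^2=8$, so $\mathbb E\|U_t\|^2\le16\kappa$. Expanding $\|\Theta_t+U_t\|^2$ and summing gives $\mathbb E\|\Theta_T\|^2\le16\kappa T$. Therefore
$$
\sum_{t<T}\mathbb E\big[(F^*-F_t)(N-F_tD)\big]=\mathbb E\langle\Theta_T,\Theta\rangle\le4\sqrt{A\kappa T},
$$
where the first step uses (4) and the independence of $x_t$ from $F_t$, and the second is Cauchy–Schwarz. ∎

### A.2 Main Result

*Proof of Theorem 4.1.* Define $\Psi(x)=\big(\sqrt{\rho^i/i!}\,x^{\otimes i}\big)_{i\ge0}$. Then $\langle\Psi(x),\Psi(x')\rangle=e^{\rho\langle x,x'\rangle}$, and $\|\Psi(x)\|^2\le e^\rho$ on the unit ball. By (2),
$$
D^*(x)=\Big\langle\sum_j\pi_j\Psi(w_j/\rho),\Psi(x)\Big\rangle,\qquad N^*(x)=\Big\langle\sum_j\pi_j\Psi(w_j/\rho)\otimes v_j,\ \Psi(x)\otimes\phi(x)\Big\rangle.
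$$
Both coefficient vectors have norm at most $e^{\rho/2}$. So Lemma 5.1 applies with $A=2e^\rho$ and $\kappa=e^\rho$, and
$$
\mathbb E(\widehat F-F^*)^2\le\frac{e^\rho}T\sum_{t<T}\mathbb E\big[D^*(F^*-F_t)^2\big]\le\frac{4\sqrt2\,e^{2\rho}}{\sqrt T}\le\epsilon.
$$
The first step uses convexity and $D^*\ge e^{-\rho}$, the second uses Lemma 5.1, and the last uses the choice of $T$.

Step $t$ evaluates $2t$ kernel values, which gives the running time. ∎

## B Router SGD

Throughout this appendix, $B,m,\eta,T$ are as in Theorem 4.2.

### B.1 Approximation by a Random Mixture

Define
$$
u(w,v)=\sum_j\pi_j\exp\Big(\frac{\langle w_j,w\rangle}\rho-\frac{\|w_j\|_2^2}{2\rho}+\langle v_j,v\rangle-\frac{\|v_j\|_2^2}2\Big),\qquad b_r^*=\log u(\tilde w_r,\tilde v_r).
$$
Let $\mathcal E$ be the event $\|b^*\|_\infty\le B$. Call an input $x$ *good* if $|\langle\tilde w_r,x\rangle|\le B$ and $|h_r(x)|\le B$ for all $r$. Write
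$$
\mathcal L(b)=\mathbb E_x\big[\mathbf 1\{x\text{ good}\}(F_b(x)-F^*(x))^2\big].
$$

**Lemma B.1 (Tails).** Fix $x$ and $r$, and let $Y$ be any of $b_r^*$, $\langle\tilde w_r,x\rangle$ and $h_r(x)$. Then:

- $\mathbb Ee^{\beta Y}\le e^{2\rho\beta^2}$ whenever $|\beta|\ge1$;
- $\Pr[|Y|>B]\le2e^{-B^2/(8\rho)}$.

*Proof.* The last two choices of $Y$ are centered Gaussians of variance at most $\rho$, so they satisfy the moment bound.

For $b_r^*$, the $j$-th exponential in $u$ has the form $e^{G_j-\sigma_j^2/2}$, where $G_j\sim\mathcal N(0,\sigma_j^2)$ and $\sigma_j^2\le\rho+1\le2\rho$. Convexity of $z\mapsto z^\beta$ gives
$$
\mathbb Eu^\beta\le\max_je^{\sigma_j^2(\beta^2-\beta)/2}\le e^{2\rho\beta^2}.
$$
The tail bound is Markov's inequality with $\beta=\pm B/(4\rho)$. ∎

**Lemma B.2 (Approximation).** We have $\mathbb E[\mathbf 1_{\mathcal E}\mathcal L(b^*)]\le e^{5B}/m$.

*Proof.* Fix $x$, and consider the i.i.d. variables $\zeta_r=e^{b_r^*+\langle\tilde w_r,x\rangle}(h_r(x)-F^*(x))$. The $j$-th exponential in $u$ is the density of $\mathcal N(w_j,\rho I_d)\otimes\mathcal N(v_j,I_p)$ with respect to the law of $(\tilde w_r,\tilde v_r)$. Hence
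$$
\mathbb E\zeta_r=e^{\rho\|x\|_2^2/2}\big(N^*(x)-F^*(x)D^*(x)\big)=0.
$$
Since $|h_r-F^*|\le1+|h_r|\le e^{|h_r|}$, Hölder's inequality and Lemma B.1 with $\beta=\pm6$ give $\mathbb E\zeta_r^2\le2e^{72\rho}\le e^B$.

Finally, $F_{b^*}-F^*=Z_{b^*}^{-1}\sum_r\zeta_r$. If $\mathcal E$ holds and $x$ is good, then $Z_{b^*}\ge me^{-2B}$. The claim follows from $\mathbb E(\sum_r\zeta_r)^2\le me^B$. ∎

### B.2 One Step of Descent

*Proof of Lemma 5.2.* We have $\partial F_b/\partial b_r=\mathcal S_r(h_r-F_b)$, and these derivatives sum to zero. Moreover,
$$
\sum_re^{b_r^*-b_r}\mathcal S_r(h_r-F_b)=\frac1{Z_b}\sum_re^{b_r^*+\langle\tilde w_r,x\rangle}(h_r-F_b)=\frac{Z_{b^*}}{Z_b}(F_{b^*}-F_b).
$$
Subtracting proves the identity. ∎

Let $\psi(z)=e^{-z}+z-1\ge0$, and define the potential $\Phi(b)=\frac1m\sum_r\psi(b_r-b_r^*)$.

**Lemma B.3 (Descent).** Suppose that:

- the random gates and experts are fixed, and $\mathcal E$ holds;
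- $b\in[-B,B]^m$;
- $b^+$ is the next iterate, where $g$ is replaced by $0$ if the input is not good.

Then
$$
\mathbb E\Phi(b^+)\le\Phi(b)-\tfrac\eta2e^{-2B}\mathcal L(b)+\tfrac\eta2e^{2B}\mathcal L(b^*)+\tfrac{\eta^2}2e^{11B}.
$$

*Proof.* Replace $\psi$ on $(-\infty,-2B]$ by its tangent line at $-2B$. This leaves $\Phi$ unchanged on the box. The new function is convex, is minimized at $0$, and has an $e^{2B}$-Lipschitz derivative. Projection moves each coordinate toward $b_r^*$ without passing it, so it cannot increase the potential. Thus
$$
\Phi(b^+)\le\Phi(b)-\frac\eta m\sum_r(1-e^{b_r^*-b_r})g_r+\frac{\eta^2e^{2B}}{2m}\sum_rg_r^2. \tag{5}
$$

**The first-order term.** Fix a good input and put $\omega=Z_{b^*}/Z_b\in[e^{-2B},e^{2B}]$. Then
$$
\begin{aligned}
\mathbb E\Big[\frac1m\sum_r(1-e^{b_r^*-b_r})g_r\,\Big|\,x\Big]&=\omega(F_b-F^*)(F_b-F_{b^*})\\
&\ge\tfrac12e^{-2B}(F_b-F^*)^2-\tfrac12e^{2B}(F_{b^*}-F^*)^2,
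\end{aligned}
$$
where the first step is Lemma 5.2, and the second uses $a(a-a')\ge(a^2-a'^2)/2$.

**The second-order term.** On a good input all logits lie in $[-2B,2B]$. As in [CLSS24, Lemma B.1], bounding the numerator and denominator separately gives $\mathcal S_r\le e^{4B}/m$. Also $|h_r-F_b|\le2B$, and
$$
\mathbb E[(F_b-y)^2\mid x]\le(B+1)^2+4\le2B^2.
$$
So $\mathbb Eg_r^2\le8B^4e^{8B}\le e^{9B}$. Substituting both estimates into (5) finishes the proof. ∎

### B.3 Convergence

*Proof of Theorem 4.2.* First consider the process that skips inputs that are not good. On $\mathcal E$ we have $\Phi(0)\le e^B$. Summing Lemma B.3 over $t$ and applying Lemma B.2 gives
$$
\frac1T\sum_{t<T}\mathbb E\big[\mathbf 1_{\mathcal E}\mathcal L(b(t))\big]\le\frac{2e^{3B}}{\eta T}+\frac{e^{9B}}m+\eta e^{13B}\le4\epsilon e^{-B}. \tag{6}
$$

Let $\mathcal B$ be the event that $\mathcal E$ fails, or that the test input or some training input is not good. Outside $\mathcal B$, the actual process equals the skipping process, so (6) bounds that part of the error. By Lemma B.1 and a union bound,
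$$
\Pr[\mathcal B]\le10mTe^{-B^2/(8\rho)}.
$$
For every $b$ we have $|F_b-F^*|\le\max_re^{|h_r|}$, and the right side has fourth moment at most $2me^{32\rho}$. By Cauchy–Schwarz, $\mathcal B$ contributes at most
$$
\big(20m^2Te^{32\rho}e^{-B^2/(8\rho)}\big)^{1/2}\le\epsilon^2e^{-B/2}.
$$
Here we used $m^2T\le8e^{38B}\epsilon^{-4}$, $160e^{32\rho}\le e^B$, and $B^2/(8\rho)\ge40B+8\log(1/\epsilon)$. The total error is below $\epsilon$.

**The SQ version.** When $|y|\le1$, each function $e^{-9B/2}\mathbf 1\{x\text{ good}\}g_r$ takes values in $[-1,1]$. Query it with tolerance $\tau=\epsilon e^{-10B}$, truncate the answer to $[-1,1]$, and multiply by $e^{9B/2}$. Use the result in place of $g_r$.

The second-order estimate is unchanged. The first-order term in (5) changes by at most $\eta e^{2B}e^{9B/2}\tau$. This adds at most $2e^{17B/2}\tau\le\epsilon e^{-B}$ to (6), and the rest of the proof is the same. ∎

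## C Lower Bounds

In this appendix, labels lie in $\{-1,1\}$ and have conditional mean $F^*(x)$.

### C.1 Sample Size

*Proof of Theorem 4.3.* Put $G=\lceil e^{\rho/2}\rceil$, $L=\lfloor\rho^2/(200\epsilon)\rfloor$ and $a=\rho/(2\sqrt L)$. Then $50\epsilon\le a^2\le100\epsilon\le1/4$.

Take orthonormal vectors $\mathbf e_j$ and $\mathbf e_{j,i}$ for $j\in[G]$ and $i\in[L]$. The input is uniform on the points $x_{j,i}=(\mathbf e_j+\mathbf e_{j,i})/\sqrt2$. For $\sigma\in\{\pm1\}^{G\times L}$, use two neurons for each $j$, with zero biases, values $\pm1$ and gates
$$
\frac\rho{\sqrt2}\Big(\mathbf e_j\pm\frac1{\sqrt L}\sum_i\sigma_{j,i}\mathbf e_{j,i}\Big).
$$
These gates have norm $\rho$, and
$$
F_\sigma(x_{j,i})=\gamma\sigma_{j,i},\qquad\gamma=\frac{e^{\rho/2}\sinh a}{e^{\rho/2}\cosh a+G-1}\in[\tanh(a/2),\tanh a]\subset[a/3,a].
$$

Flipping one entry of $\sigma$ changes the law of one example by Kullback–Leibler divergence
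$$
\frac\gamma{GL}\log\frac{1+\gamma}{1-\gamma}\le\frac{3\gamma^2}{GL}.
$$
If $T\le GL/(6\gamma^2)$, Pinsker's inequality bounds the total variation distance between the two samples by $1/2$. For uniform $\sigma$, each event $\sigma_{j,i}\widehat F(x_{j,i})\le0$ then has probability at least $1/4$. The error is therefore at least $\gamma^2/4\ge50\epsilon/36>\epsilon$.

Hence $T>GL/(6\gamma^2)=\Omega(\rho^2e^{\rho/2}/\epsilon^2)$. ∎

### C.2 Statistical Queries

**Lemma C.1 (Orthogonal targets).** Suppose that:

- $F_1,\dots,F_M$ take values in $[-1,1]$, are orthogonal in $L^2$ of the input law, and have common norm $\lambda>0$;
- an SQ algorithm with $Q$ queries of tolerance $\tau$ learns each of them to error $\lambda^2/4$.

Then $Q/\tau^2\ge M/2-1$.

*Proof.* Write a query as $q_0(x)+yq_1(x)$ with $|q_1|\le1$. The answer $\mathbb Eq_0$ is valid for $F_i$ unless $|\langle q_1,F_i\rangle|>\tau$. By Bessel's inequality there are at most $\tau^{-2}$ such indices. Let the oracle give this answer whenever it is valid.

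Fix the algorithm's randomness. For all but $Q/\tau^2$ targets, it sees the same answers and returns the same function. The targets are at mutual distance $\sqrt2\lambda$, so that function has squared error below $\lambda^2/2$ for at most one of them. The average error is thus at least
$$
\frac{\lambda^2}2\Big(1-\frac{Q/\tau^2+1}M\Big),
$$
and the claim follows. ∎

**Lemma C.2 (Exact parities).** Suppose that:

- $s,J\ge1$ are integers, and $n=sJ$;
- $x=\xi/\sqrt n$ with $\xi\in\{0,1\}^n$.

Then for every $I\subseteq[n]$, the function $2^{-s}(-1)^{\sum_{i\in I}\xi_i}$ is computed by a member of $\mathcal F_{4sJ^2}$ of width $(J+1)^s$.

*Proof.* For $z,j\in\{0,\dots,J\}$, define the stochastic matrix
$$
P_{z,j}=\frac{e^{4jz-2j^2}}{\sum_{i=0}^Je^{4iz-2i^2}}=\frac{e^{-2(z-j)^2}}{\sum_{i=0}^Je^{-2(z-i)^2}}.
$$
Its diagonal entries are at least $(1+2\sum_{i\ge1}e^{-2i^2})^{-1}\ge3/4$. So $\|\mathrm{Id}-P\|_{\infty\to\infty}\le1/2$, and $\|P^{-1}\|_{\infty\to\infty}\le2$. Hence some $a\in[-1,1]^{J+1}$ satisfies $\sum_jP_{z,j}a_j=(-1)^z/2$ for all $z$.

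Split $[n]$ into $s$ blocks of size $J$. Let $z_l$ be the sum of $\xi_i$ over the elements of $I$ in block $l$. For each $(j_1,\dots,j_s)\in\{0,\dots,J\}^s$, take a neuron with logit $\sum_l(4j_lz_l-2j_l^2)$ and value $\prod_la_{j_l}$.

The softmax factorizes over the blocks, so the output is $\prod_l\frac12(-1)^{z_l}$. Each gate has $n$ coordinates of size at most $4J\sqrt n$, so its norm is at most $4Jn=4sJ^2$. ∎

*Proof of Theorem 4.4.* Take $J=\lfloor\sqrt C/2\rfloor\ge15$ and $s=\lfloor\log d/\log(J+1)\rfloor\ge1$. Then
$$
sJ\le(J+1)^s\le d,\qquad4sJ^2\le C\log d,\qquad4^{-s}/4\ge\frac1{4\sqrt d}\ge\frac1d.
$$
For uniform $\xi$, Lemma C.2 provides $2^{sJ}$ orthogonal targets of norm $2^{-s}$ in the required class. Lemma C.1 gives $Q/\tau^2\ge2^{sJ-1}-1$. Finally,
$$
sJ\ge\frac{J\log d}{2\log(J+1)}=\Omega\Big(\frac{\sqrt C}{\log C}\log d\Big).\qquad∎
$$

### C.3 Kernel Methods

*Proof of Theorem 4.6.* Let $n$ be the largest odd integer not exceeding $\rho\log(1/\epsilon)/20$. Then $n\ge\rho\log(1/\epsilon)/40\ge2\rho$. Put $a=\rho/(2n)\le1$, and let $x=\xi/\sqrt{2n}$ with $\xi$ uniform on $\{\pm1\}^{2n}$.

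For $|I|=n$, let $F_I=\tanh(a\sum_{i\in I}\xi_i)$ and $\chi_I=\prod_{i\in I}\xi_i$. Each $F_I$ is a two-neuron softmax network with gate norm $\rho/\sqrt2$.

**The top Fourier coefficient.** Let $\mu=\mathbb E[F_I\chi_I]$. The classical formula $\tanh z=\int_0^\infty\frac{\sin(zt)}{\sinh(\pi t/2)}\,\mathrm dt$ gives, for odd $n$,
$$
|\mu|=\Big|\int_0^\infty\frac{\sin^n(at)}{\sinh(\pi t/2)}\,\mathrm dt\Big|.
$$
The integrals over consecutive intervals of length $\pi/a$ alternate in sign. Each is at most $e^{-\pi^2/(2a)}\le1/2$ times the previous one in absolute value. So $|\mu|$ is at least half of the first.

When $at\in[\pi/2-n^{-1/2},\pi/2]$, we have $\sin^n(at)\ge1/2$ and $\sinh(\pi t/2)\le\frac12e^{\pi^2/(4a)}$. Hence
$$
|\mu|\ge\frac{e^{-\pi^2/(4a)}}{2a\sqrt n}\ge\frac{e^{-5n/\rho}}\rho,\qquad\text{so}\qquad\mu^2\ge\frac{\sqrt\epsilon}{\rho^2}\ge2\epsilon.
$$

**Dimension counting.** Let $\Pi$ be the orthogonal projection onto the span of the $M=\binom{2n}n$ functions $\chi_I$. Since $F_I$ depends only on the coordinates in $I$, we have $\Pi F_I=\mu\chi_I$.

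Choose $I$ uniformly. The learner's space $V$ is independent of $I$, and
$$
\mathbb E_I\,\mathrm{dist}^2(F_I,V)\ge\mu^2\,\mathbb E_I\,\mathrm{dist}^2(\chi_I,\Pi V)\ge\mu^2(1-T/M).
$$
The first step holds because $\Pi$ is a contraction. The second uses orthonormality and $\dim\Pi V\le T$. Error at most $\epsilon$ therefore forces $T\ge M/2\ge2^{n-1}=(1/\epsilon)^{\Omega(\rho)}$. ∎

## D Extensions

### D.1 Multi-Head Attention

*Proof of Theorem 6.1.* Apply the map $\Psi$ of Appendix A.2 to matrices, with the Frobenius inner product. Define
$$
\Psi_0(X)=\frac1n\sum_{i=1}^n\Psi(x_0x_i^\top),\qquad\Psi_1(X)=\frac1n\sum_{i=1}^n\Psi(x_0x_i^\top)\otimes x_i.
$$
Both have norm at most $e^{\rho/2}$. Head $h$ computes $N^{(h)}/D^{(h)}$, where
$$
D^{(h)}=\langle\Psi(W_h/\rho),\Psi_0\rangle\ge e^{-\rho},\qquad N^{(h)}=\langle\Psi(W_h/\rho)\otimes v_h,\Psi_1\rangle.
$$
Thus $F^*=N^*/D^*$ with
$$
D^*=\prod_hD^{(h)}\ge e^{-H\rho},\qquad N^*=\frac1H\sum_hN^{(h)}\prod_{h'\ne h}D^{(h')}.
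$$
These functions are linear in $\Psi_0^{\otimes H}$ and $\Psi_1\otimes\Psi_0^{\otimes(H-1)}$, respectively. Both feature maps and both coefficient vectors have norm at most $e^{H\rho/2}$. The proof of Theorem 4.1 now applies with $H\rho$ in place of $\rho$.

The inner product $\langle\Psi_0(X),\Psi_0(X')\rangle$ is the average of $\exp(\rho\langle x_0,x_0'\rangle\langle x_i,x_j'\rangle)$ over $i,j\in[n]$. For $\Psi_1$, each term has the extra factor $\langle x_i,x_j'\rangle$. So both kernels can be evaluated in time $O(n^2d+H)$. ∎

### D.2 Gaussian Inputs

*Proof of Theorem 6.2.* **Part 1.** Put $E_j(x)=e^{\langle w_j,x\rangle-\|w_j\|_2^2/2}$. For a suitable probability vector $\pi$, we have $F^*=N^*/D^*$ with $D^*=\sum_j\pi_jE_j$ and $N^*=\sum_j\pi_jv_jE_j$. By convexity, $\mathbb E[1/D^*]\le e^{R^2}$.

The degree-$i$ Hermite component of $E_j$ has squared $L^2$ norm $\|w_j\|_2^{2i}/i!$. Let $N$ and $D$ be the projections of $N^*$ and $D^*$ onto polynomials of degree at most $\ell$. Each has squared norm at most $e^{R^2}$. Each projection error has norm at most
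$$
\delta=\big(e^{R^2}R^{2\ell}/\ell!\big)^{1/2}.
$$

Take both kernels to be $\sum_{|\alpha|\le\ell}\mathrm{He}_\alpha(x)\mathrm{He}_\alpha(x')$, where the $\mathrm{He}_\alpha$ are the orthonormal Hermite polynomials. The kernel norm is then the $L^2$ norm, and $\kappa=\binom{d+\ell}\ell\le(d+1)^\ell$. Lemma 5.1 and $|F^*-F_t|\le2$ give
$$
\Gamma:=\frac1T\sum_{t<T}\mathbb E\big[D^*(F^*-F_t)^2\big]\le4\sqrt{2e^{R^2}(d+1)^\ell/T}+4\delta.
$$
By convexity and Cauchy–Schwarz,
$$
\mathbb E(\widehat F-F^*)^2\le\frac2T\sum_{t<T}\mathbb E|F^*-F_t|\le2\sqrt{e^{R^2}\Gamma}.
$$
This is at most $\epsilon$ for some $\ell=O(\ell_\epsilon)$ and $T=O((d+1)^\ell/\epsilon^4)$.

**Part 2.** For $I\subseteq[d]$ with $|I|=s$, let $F_I(x)=\prod_{i\in I}\tanh(Rx_i/\sqrt s)$. This is a softmax network of width $2^s$. It has one neuron for each $\sigma\in\{\pm1\}^I$, with gate $R\sigma/\sqrt s$ and value $\prod_i\sigma_i$.

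Since $\tanh$ is odd, these functions are orthogonal. By concavity of $\tanh$ on $[0,\infty)$, their common squared norm is at least $(c_R/s)^s$, where $c_R=\mathbb E\tanh^2(Rx_1)$.

Choose the largest $s$ with $(c_R/s)^s\ge4\epsilon$. Then $s=\Theta(\ell_\epsilon)$. For small $\epsilon$ we also have $2^s\le1/\epsilon$ and $s^2\le d$. Lemma C.1 with $M=\binom ds\ge d^{s/2}$ completes the proof. ∎
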